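\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bq}{\mathbf q}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title[Bulk universality for biregular bipartite graphs]{Fixed-Energy Bulk Universality for Random Biregular Bipartite Graphs of All Nondegenerate Degrees}
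\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the uniformly random simple bipartite graph with $M$ black vertices of degree $d_b$ and $N\le M$ white vertices of degree $d_w$. Assume only that $2\le d_b\le N/2$ and $d_w\ge3$. We prove that, as $N\to\infty$, the rescaled eigenvalues of its covariance matrix near any bulk energy converge to the bulk point process of the GOE, both in distribution and in the sense of correlation functions. No average over the energy is taken. The degrees may be bounded or may diverge at any rate, the graph may be dense, and $M/N$ may be unbounded. Up to complementation, the only degrees left out are degenerate ones for which the conclusion is false. The proof verifies the loop equations which, by a theorem of Bourgade and Huang, characterize the limit.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

According to the Wigner--Dyson--Gaudin--Mehta conjecture, the eigenvalues of a large random matrix, viewed on the scale of their spacing, retain nothing of the ensemble except its symmetry class. For real symmetric matrices the predicted limit in the bulk is the point process $\mathrm{Sine}_1$ of the Gaussian Orthogonal Ensemble (GOE). See \cite{LSY} for Wigner matrices and \cite{PY} for covariance matrices with independent entries.

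Random regular graphs have entries which are both sparse and dependent. For them, bulk universality was proved in \cite{BHKY} for degrees between $N^{c}$ and $N^{2/3-c}$. Bourgade and Huang \cite{BH} showed that $\mathrm{Sine}_1$ is characterized by its loop equations, and they deduced fixed-energy universality for $(\log N)^{24}\ll d\le N^{1/2}$. Fixed degrees $d\ge3$ were then settled by He, Huang and Wang \cite{HHW} and by OpenAI \cite{OAI}.

The covariance analogue of a regular graph is a biregular bipartite graph. Its limiting spectral density for growing degrees is studied in \cite{DJ,DZ}. The closest result to ours is that of Yang \cite{Y2}, who proved short-time stability of the local statistics under Dyson Brownian motion. Together with \cite{Y1,Y3}, this gives universality of the \emph{energy-averaged} correlation functions when $N^{c}\le d_b\le N^{2/3-c}$ and the two sides have comparable sizes. We know of no bulk universality result for this ensemble outside that range.

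In this paper we remove the energy average, both restrictions on the degree, and the restriction on the aspect ratio. Theorem \ref{thm:main} gives universality at every bulk energy whenever $M\ge N$, $2\le d_b\le N/2$ and $d_w\ge3$. We do not treat the spectral edges, and we obtain no rate of convergence. Dyson Brownian motion is not used, so the stability step of \cite{Y2} is bypassed. The proof has three steps.

\begin{itemize}
\item Step 1: We prove a local law down to the scale $1/N$, with no logarithmic loss and with constants polynomial in the degrees (Section \ref{sec:local}). Resolvents are compared relative to their imaginary parts, so that exceptional regions of the graph need no separate analysis.
\item Step 2: For bounded degrees, we show that bulk eigenvectors are locally Gaussian. The loop equations then follow from one switching and one Gaussian integration by parts (Section \ref{sec:fixed}).
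\item Step 3: For $d_w\to\infty$, we weight the switchings so that their drift is exactly linear in the covariance matrix, whatever the density and the aspect ratio. Expanding this identity gives the loop equations (Section \ref{sec:growing}).
\end{itemize}

\subsection{Sources of the method}
The limit is identified by the theorem of \cite{BH}. We use no earlier local law. Resampling the boundary of a ball comes from \cite{BHY,HY}, the use of hyperbolic geometry for Green's functions from \cite{FHS}, and concentration by exchangeability from \cite{Ch}.

Step 2 has the same outline as \cite{HHW}: Gaussian waves, a series for the limiting resolvent, and a single switching. The entropy method for eigenvectors is due to Backhausz and Szegedy \cite{BS}. Dembo and McKenzie \cite{DM} extended it to a class of trees containing the biregular ones. We need a vector-valued version and include a short proof. It smooths by noise of covariance $\im G$, as in \cite{HHW}, and uses a form of the frame identity of \cite{BS}.

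Integration by parts through switchings appears in \cite{BHKY2,He,BH}. Our weights are a size-biased coupling in the spirit of \cite{CGJ}, and the multiscale bootstrap follows \cite{BKY}.

\subsection{Notation}
We write $\|Z\|_r$ for the $L^r$ norm of a random variable. For matrices, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Hilbert--Schmidt norm, and $W_X$ is the principal submatrix on an index set $X$. The pairing $\langle u,v\rangle=u^\top v$ is bilinear. The coordinate vectors are $\be_i$, and $\one$ is the all-ones vector. Constants $c,C>0$ may change from line to line and may depend on the parameter $\kappa$ of Theorem \ref{thm:main}.

\section{The loop equations and the main result}

\subsection{The ensemble}
We consider sequences of parameters with $N\to\infty$ and
\begin{equation}\label{eq:param}
M\ge N,\qquad Md_b=Nd_w,\qquad 2\le d_b\le N/2,\qquad d_w\ge3 .
\end{equation}
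We abbreviate
\[
d=d_w,\qquad p=d_b/N,\qquad \sigma=\sqrt{(d_b-1)(d-1)} ,
\]
and note that $d_b\le d$. Let $A$ be uniform among the $M\times N$ matrices with entries in $\{0,1\}$, row sums $d_b$ and column sums $d$. Rows are black vertices and columns are white vertices. The adjacency matrix of the graph is $H=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$.

Let $\lambda_1^2,\dots,\lambda_{N-1}^2$ be the eigenvalues of the covariance matrix $A^\top A$ on $\one^\perp$. We define the normalized eigenvalues $\zeta_j$ by
\begin{equation}\label{eq:norm}
\lambda_j^2=(1-p)\Big(\frac{N}{N-1}\,d+d_b-2+\sigma\zeta_j\Big),
\end{equation}
and we set
\begin{equation}
\varrho(\zeta)=\frac{d\sigma^2\sqrt{4-\zeta^2}}{2\pi\,(d+d_b-2+\sigma\zeta)(\sigma^2-\sigma\zeta+1)},\qquad |\zeta|<2 .
\end{equation}
This is the spectral density of the biregular tree in the variable $\zeta$. Its limits as $d\to\infty$ are the Marchenko--Pastur laws and the semicircle law.

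\subsection{The loop equations}
A function on $\C\setminus\R$ is \emph{particle-generated} if it has the form
\[
s(\omega)=b+c\,\omega+\sum_j\Big(\frac1{\xi_j-\omega}-\frac{\xi_j}{1+\xi_j^2}\Big),
\]
with $b\in\R$, $c\ge0$, and real points $\xi_j$ satisfying $\sum_j(1+\xi_j^2)^{-1}<\infty$. For such a function,
\begin{equation}\label{eq:count}
\#\{j:|\xi_j|\le L\}\le(1+L^2)|s(\ii)|,
\end{equation}
and $|s(\omega)|\le C|s(\ii)|$ locally uniformly in $\omega$. Spaces of holomorphic functions carry the topology of locally uniform convergence. A limit of particle-generated functions is particle-generated, and the points converge vaguely \cite[Lemma 2.1]{BH}.

We write $f[\omega,\omega']=(f(\omega)-f(\omega'))/(\omega-\omega')$, extended holomorphically to the diagonal. Given $n\ge1$ and $\omega_1,\dots,\omega_n\in\C\setminus\R$, let $F=\prod_{l=2}^ns(\omega_l)$, and let $F_l$ be this product without the factor $s(\omega_l)$. The \emph{loop equations} are
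\begin{equation}\label{eq:loop}
\E\Big[\big(s(\omega_1)^2+s'(\omega_1)+1\big)F+2\sum_{l=2}^n\partial_{\omega_l}s[\omega_1,\omega_l]\,F_l\Big]=0 .
\end{equation}
We normalize $\mathrm{Sine}_1$ to have intensity $1/\pi$.

\begin{theorem}[{\cite[Theorem 1.5]{BH}} with $\beta=1$]\label{thm:BH}
Let $s$ be a random particle-generated function whose values have finite moments of all orders. If \eqref{eq:loop} holds for all $n$ and all $\omega_1,\dots,\omega_n$, then $\sum_j\delta_{\xi_j}$ has the law of $\mathrm{Sine}_1$.
\end{theorem}

\begin{definition}
A sequence $s_N$ of random particle-generated functions \emph{satisfies the loop equations asymptotically} if $\sup_N\|s_N(\ii)\|_r<\infty$ for all $r$, and every subsequential limit in law satisfies \eqref{eq:loop}.
\end{definition}

\subsection{The main result: bulk correlation statistics}
Let $\varrho^{(n)}_{\mathrm{Sine}}$ denote the $n$-point correlation function of $\mathrm{Sine}_1$.

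\begin{theorem}\label{thm:main}
Fix $\kappa>0$. Take any sequence of parameters satisfying \eqref{eq:param} with $N\to\infty$, and any sequence of energies $\zeta\in[-2+\kappa,2-\kappa]$. Put $\hat\zeta_j=\pi N\varrho(\zeta)(\zeta_j-\zeta)$. Then $\sum_j\delta_{\hat\zeta_j}$ converges in distribution to $\mathrm{Sine}_1$ in the vague topology. Moreover, for every $n\ge1$ and $\varphi\in C_c(\R^n)$,
\begin{equation}\label{eq:corr}
\E\sum_{j_1,\dots,j_n\ \mathrm{distinct}}\varphi(\hat\zeta_{j_1},\dots,\hat\zeta_{j_n})\longrightarrow\int_{\R^n}\varphi\,\varrho^{(n)}_{\mathrm{Sine}} .
\end{equation}
\end{theorem}

Since the sequences are arbitrary, the convergence is uniform in $M,d_b,d_w$ and $\zeta$. In particular it may be averaged over energy windows in the bulk, which recovers the universality statement of \cite{Y2}. The square root is asymptotically affine on the windows in question, so the eigenvalues $\pm\lambda_j$ of $H$ have the same local statistics.

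\begin{remark}
The assumptions on the degrees cannot be relaxed. Passing to the bipartite complement replaces $d_b$ by $N-d_b$ and preserves the $\lambda_j$, so $d_b\le N/2$ is only a normalization. If $d_b\le1$, all the $\lambda_j$ coincide. If $d_b=d_w=2$, the graph is a union of cycles and every bulk eigenvalue has even multiplicity.
\end{remark}

\section{Stability of the Green's function under switchings}\label{sec:local}

In this section $G=(H-z)^{-1}$, where
\begin{equation}\label{eq:domain}
z=E+\ii\eta,\qquad E=\sqrt{d+d_b-2+\sigma\zeta},\qquad|\zeta|\le2-\kappa/2,\qquad N^{-1}\le\eta\le d^2 .
\end{equation}
We put $K=N\eta$. As $d\ge3$, constant factors can be absorbed in $d^C$. The Ward identity $\eta GG^*=\im G$ gives $\eta\|\partial_\eta G_X\|\le\|G_X\|$, and hence
\begin{equation}\label{eq:mono}
\|G_X(E+\ii\eta)\|\le L\,\|G_X(E+\ii L\eta)\|\qquad(L\ge1).
\end{equation}

\subsection{The tree and the local law}
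Delete an edge of the infinite $(d_b,d)$-biregular tree. Let $x$ and $y$ be the diagonal Green's function entries at its black and white endpoints. They satisfy
\begin{equation}\label{eq:cavity}
1/x=-z-(d_b-1)y,\qquad 1/y=-z-(d-1)x .
\end{equation}
The Green's function of the full tree on an edge, with the black vertex listed first, and its white diagonal entry are
\[
q_*=\begin{pmatrix}1/x&1\\1&1/y\end{pmatrix}^{-1},\qquad m_*=(q_*)_{22}.
\]
By \eqref{eq:cavity}, we have $-zx=1+(d_b-1)xy$ and $-zy=1+(d-1)xy$. Thus $\vartheta=\sigma xy$ is the root of $\vartheta+\vartheta^{-1}=(z^2-d-d_b+2)/\sigma$ in the unit disc. At $\eta=0$ this gives
\begin{equation}\label{eq:boundary}
(d-1)\im x=\frac{\sigma\sqrt{4-\zeta^2}}{2E},\qquad
\im m_*=\frac{\pi E}{\sigma}\varrho(\zeta),\qquad
\im q_*=\frac{\im m_*}{d}\begin{pmatrix}d_b&E\\E&d\end{pmatrix}.
\end{equation}
Both $x$ and $y$ are Stieltjes transforms of measures with density at least $d^{-C}$ within distance $d^{-C}$ of $E$. Also $(1-\vartheta^2)^2=\vartheta^2((\vartheta+\vartheta^{-1})^2-4)$. Therefore, throughout \eqref{eq:domain},
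\begin{equation}\label{eq:treebounds}
\im x,\ \im y,\ \im q_*,\ |1-\vartheta^2|\ \ge d^{-C},\qquad |x|,\ |y|,\ |q_*|\le d^C .
\end{equation}

We label the half-edges at every vertex. A \emph{configuration} is a matching of white to black half-edges without multiple edges. A uniform configuration induces a uniform graph, and we denote it by $A$ as well. Edges are indexed by the $Nd$ white half-edges $f$, and we also write $f$ for the pair of endpoints. Let $q_f=G_f$, with the black vertex first. Let $\Delta_f$ be the radial projection of $q_f-q_*$ onto the ball $|\cdot|\le1$, and put
\[
\bar\Delta=\frac1{Nd}\sum_f\Delta_f,\qquad v=\frac1{Nd}\sum_f|\Delta_f|^2,\qquad m_w=\frac1N\sum_{i\ \mathrm{white}}G_{ii}.
\]
This section proves the following three estimates.

\begin{prop}\label{prop:local}
For every $r\ge1$ we have $\|v\|_r\le C_rd^CK^{-1/2}$, with $C$ independent of $r$.
\end{prop}

\begin{prop}\label{prop:UI}
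Let the degrees be fixed, and allow constants to depend on them. There is $C_0$ such that, for $\eta\le1$, $L\ge1$ and integers $r\ge1$,
\[
\Big\|\frac1N\sum_{i\ \mathrm{white}}|G_{ii}|\,1_{\{|G_{ii}|>C_0L\}}\Big\|_r\le C_rK^{-1}L^{-1/(2r)},\qquad\|m_w-m_*\|_r\le C_rK^{-1/4}.
\]
\end{prop}

\begin{prop}\label{prop:slow}
Suppose that $d\to\infty$ and $\log d/\log N\to0$. Fix black vertices $a,b$, and let $X$ be the set of vertices adjacent to $a$ or $b$. There is $C_1$ such that, for $d^{C_1}/N\le\eta\le N^{-1/2}$ and every $r$, we have $\E\|G_X\|^r\le C_r(E/\sigma)^r$ for large $N$.
\end{prop}

\subsection{Aside on matrices with positive imaginary part}

\begin{lemma}\label{lem:compare}
Let $Z,Z_0$ be complex symmetric matrices with $\im Z_0>0$ and
\[
\e:=\|(\im Z_0)^{-1/2}(Z-Z_0)(\im Z_0)^{-1/2}\|\le1/2 .
\]
Let $V$ be real symmetric, $W=(Z^{-1}+V)^{-1}$ and $W_0=(Z_0^{-1}+V)^{-1}$. Then $\|(W-W_0)_X\|\le2\e\|(W_0)_X\|$ for every index set $X$.
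\end{lemma}

\begin{proof}
We have $\im Z\ge\frac12\im Z_0$. Put $T=Z^{-1}W$ and $T_0=Z_0^{-1}W_0$. Then
\[
W-W_0=T^\top(Z-Z_0)T_0,\qquad\im W=T^*(\im Z)T,\qquad\im W_0=T_0^*(\im Z_0)T_0 .
\]
Hence $\|(W-W_0)_X\|^2\le2\e^2\|W_X\|\|(W_0)_X\|$. The ratio $u=\|(W-W_0)_X\|/\|(W_0)_X\|$ therefore satisfies $u^2\le2\e^2(1+u)$. This gives $u\le1$, and then $u\le2\e$.
\end{proof}

\subsection{Analysis of switchings}
Let $P$ be a partial matching, and let $e_1,\dots,e_n$ be distinct white half-edges outside $P$. Suppose that $A$ contains $P$. Let $f_1,\dots,f_n$ be independent uniform white half-edges. For $j=1,\dots,n$ in turn, exchange the partners of $e_j$ and $f_j$. Skip the step if $f_j$ belongs to $P$ or to $\{e_1,\dots,e_n\}$, or if a multiple edge would result. We call this \emph{resampling} the $e_j$, and we mark objects of the new configuration with a prime.

Each step is an involution on the configurations containing $P$, so resampling preserves the uniform measure on them. The matrix $G'-G$ has rank at most $2n$, so its trace norm is at most $4n/\eta$. For any matrix $B$, the sum $\sum_f|B_f|$ is at most $d$ times the trace norm of $B$, as one checks for rank one. Consequently
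\begin{equation}\label{eq:slowvar}
|\bar\Delta'-\bar\Delta|+|v'-v|+\frac1N\sum_{i\ \mathrm{white}}|G'_{ii}-G_{ii}|\le\frac{nd^C}K .
\end{equation}

For a vertex set $X$ and an edge $f$, define
\[
\beta(X,f)=\|(\im G_X)^{-1/2}G_{X,f}\|+1_{\{\operatorname{dist}(X,f)\le1\}},
\]
where $G_{X,f}$ is the $X\times f$ block. By the Ward identity, for every graph and every $X$, the average over a uniform $f$ satisfies
\begin{equation}\label{eq:beta}
\E_f\,\beta(X,f)^2\le d^C|X|/K .
\end{equation}

In $A$, let $e_j$ have endpoints $(a_j,t_j)$ and let $f_j$ have endpoints $(b_j,i_j)$, black first. Let $X_0$ consist of the vertices of $P$ and of the $e_j$. For $S\subset\{1,\dots,n\}$, put
\[
X_S=X_0\cup\bigcup_{j\in S}f_j,\qquad
\beta_S=\sum_{j\notin S}\beta(X_S,f_j)+\sum_{j,l\notin S,\ j\ne l}\beta(f_l,f_j).
\]
Suppose that $\beta_S<1$. The edges $f_j$ with $j\notin S$ are then at distance at least two from $X_S$ and from each other. Hence every step $j\notin S$ is carried out, and it replaces $a_jt_j,b_ji_j$ by $b_jt_j,a_ji_j$. The matrix $V=H'-H$ is supported on $T=X_S\cup\bigcup_{j\notin S}f_j$, and $G'_T=(G_T^{-1}+V)^{-1}$.

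For complex symmetric $2\times2$ matrices $\bq=(q_j)_{j\notin S}$ with positive imaginary parts, define
\begin{equation}\label{eq:W}
W_S(\bq)^{-1}=\Big(G_{X_S}^{-1}\oplus\bigoplus_{j\notin S}q_j^{-1}\Big)+V .
\end{equation}
Write $W_S^*$ for its value when all $q_j=q_*$. If $q_j=q_*$, then in \eqref{eq:W} the index $b_j$ has diagonal entry $1/x$ and is coupled only to $t_j$. Eliminating it adds $-x$ to the diagonal entry of $t_j$, exactly as a pendant branch of the infinite tree would. We then say that $t_j$ \emph{carries a branch}. If every vertex of $X$ carries at least $k\ge1$ branches, then $W=W_S(\bq)$ satisfies $\im W_X\ge k(\im x)W_X^*W_X$, where the star denotes the adjoint. Thus
\begin{equation}\label{eq:branch}
\|W_S(\bq)_X\|\le(k\im x)^{-1}.
\end{equation}

\begin{lemma}\label{lem:decouple}
There is $C$, independent of $P$ and $n$, such that the following holds for $\delta\le d^{-C}/2$. Let $X\subset X_0$, $\beta_S\le\delta$ and $\max_j|q_j-q_*|\le2\delta$. Then
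\[
\|(W_S(\bq)-W_S^*)_X\|\le d^C\max_j|q_j-q_*|\;\|(W^*_S)_X\| .
\]
If moreover $q_j=q_{f_j}$ for all $j\notin S$, then $\|G'_X-W_S(\bq)_X\|\le d^C\beta_S\|(W_S^*)_X\|$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:compare} and \eqref{eq:treebounds} twice. First compare $G_{X_S}\oplus\bigoplus q_j$ with $G_{X_S}\oplus\bigoplus q_*$. Here $\e\le d^C\max_j|q_j-q_*|$. Then compare $G_T$ with its block diagonal part. Here $\e\le d^C\beta_S$.
\end{proof}

The lemma assumes nothing about $G_{X_S}$. From now on, $\delta$ is a fixed and sufficiently large power of $1/d$.

\subsection{Proof of Proposition \ref{prop:local}}
Since $v\le1$, we may assume that $K$ exceeds any given power of $d$. Let $\tau_\rho$ be the fraction of black vertices whose ball of radius $\rho$ is not a tree. Lemma \ref{lem:cycles} gives $\|\tau_\rho\|_r\le C_rd^{C_\rho}/K$.

\emph{Step 1: expansion around the tree.}
Fix $\ell\ge2$. Until $\ell$ is chosen, $C$ does not depend on it. Let $o$ be a uniform white half-edge, and let $P$ be the ball of radius $2\ell-1$ around its black endpoint. If $P$ is not a tree, put $A'=A$. Otherwise the leaves of $P$ are white, and we resample all their free half-edges. Their number satisfies $\sigma^{2\ell}\le n\le2\sigma^{2\ell}$. Given $o$, the ball equals a given such tree exactly when $A$ contains that tree. Hence $(A',o)$ has the law of $(A,o)$.

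Suppose that $P$ is a tree, and let $\Psi(\bq)=W_\emptyset(\bq)_o$. If we regard $b_j,i_j$ as formal indices, this holomorphic function does not depend on the $f_j$. All neighbours of vertices of $P$ lie in $X_0$, so the rows of $G_{X_S}^{-1}$ indexed by $P$ are those of $H-z$. If all $n$ branches are present, they complete $P$ to the infinite tree. Thus $\Psi(q_*,\dots,q_*)=q_*$.

Suppose next that all branches except the $j$-th are present. Then the rest of \eqref{eq:W} acts on $P$ only through the diagonal entry at $t=t_j$. Let $G^{\mathrm{tr}}$ be the Green's function of the tree. For $u,u'\in o$ we obtain
\[
W_{uu'}-G^{\mathrm{tr}}_{uu'}=\frac{G^{\mathrm{tr}}_{ut}}{G^{\mathrm{tr}}_{tt}}\,(W_{tt}-G^{\mathrm{tr}}_{tt})\,\frac{G^{\mathrm{tr}}_{tu'}}{G^{\mathrm{tr}}_{tt}} .
\]
The vertex $t$ still carries $d-2\ge1$ branches, so the middle factor is at most $d^C$ by \eqref{eq:branch}. Each ratio is, up to sign, an alternating product of between $2\ell-2$ and $2\ell$ factors $x$ and $y$, and $|xy|\le1/\sigma$. Therefore
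\begin{equation}\label{eq:oneinput}
|\Psi(q_*,\dots,q_j,\dots,q_*)-q_*|\le d^C/n,\qquad|(W^*_{\{j\}})_o-q_*|\le d^C/n ,
\end{equation}
the second bound holding whenever $\beta_{\{j\}}<1$.

Let $L_j$ be the derivative of $\Psi$ in $q_j$ at $(q_*,\dots,q_*)$, and let $L=\sum_jL_j$. Cauchy's estimate and \eqref{eq:oneinput} give $\|L_j\|\le d^C/n$. To first order, $q_j$ affects $P$ only through $(q_j^{-1})_{11}$, which replaces $1/x$ at the root of a branch. By \eqref{eq:cavity}, a common change of these entries is multiplied by $\sigma^2x^2y^2=\vartheta^2$ every two levels on its way to $(\Psi^{-1})_{11}$. So $L$ is deterministic, has rank one, and has trace $\vartheta^{2\ell}$. It follows that
\begin{equation}\label{eq:Linv}
(1-L)^{-1}=1+L/(1-\vartheta^{2\ell}).
\end{equation}

Write $\Delta_j=\Delta_{f_j}(A)$ and $\beta=\beta_\emptyset+\sum_j\beta_{\{j\}}$. We claim that
\begin{equation}\label{eq:expansion}
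\Big|\Delta'_o-\sum_jL_j\Delta_j\Big|\le d^C\Big(\frac1n\sum_j|\Delta_j|^2+\sum_{j\ne l}|\Delta_j||\Delta_l|+\beta\Big).
\end{equation}
Let $\alpha_1=|\Delta_{j_0}|\ge\alpha_2$ be the two largest of the $|\Delta_j|$. The left side is at most $d^C$, so we may assume $\alpha_2,\beta\le\delta$.

If $\alpha_1>\delta$, apply Lemma \ref{lem:decouple} with $S=\{j_0\}$, together with \eqref{eq:oneinput}. Both terms on the left of \eqref{eq:expansion} are then at most $d^C(n^{-1}+\alpha_2+\beta)$. This suffices, because $\alpha_1/\delta>1$.

If $\alpha_1\le\delta$, apply Lemma \ref{lem:decouple} with $S=\emptyset$. It gives $|q'_o-q_*|\le1$ and $\Delta'_o=h(\alpha_1,\alpha_2)+O(d^C\beta)$. Here $h(u_1,u_2)$ is the value of $\Psi-q_*$ at $q_{j_0}=q_*+u_1\Delta_{j_0}/\alpha_1$ and $q_j=q_*+u_2\Delta_j/\alpha_2$ for $j\ne j_0$, with the convention $0/0=0$. On the bidisc of radius $2\delta$ we have $|h|\le d^C$ and $|h(\cdot,0)|\le d^C/n$. Cauchy's estimates give
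\begin{align*}
h(\alpha_1,\alpha_2)&=h(\alpha_1,0)+h(0,\alpha_2)+O(d^C\alpha_1\alpha_2),\\
h(\alpha_1,0)&=L_{j_0}\Delta_{j_0}+O(d^C\alpha_1^2/n),\qquad
h(0,\alpha_2)=\sum_{j\ne j_0}L_j\Delta_j+O(d^C\alpha_2^2).
\end{align*}
This proves \eqref{eq:expansion}.

\emph{Step 2: a self-improving inequality.}
Given $(A,o)$, the $\Delta_j$ are independent, with mean $\bar\Delta$ and second moment $v$. Put $\tau=\tau_{2\ell-1}$. From \eqref{eq:expansion} and \eqref{eq:beta},
\begin{align}
\E[|\Delta'_o|^2\mid A]&\le d^Cv/n+d^{C_\ell}(|\bar\Delta|^2+v^2+\tau+K^{-1}),\label{eq:drift2}\\
|\E[\Delta'_o\mid A]-L\bar\Delta|&\le d^{C_\ell}(v+\tau+K^{-1/2}).\label{eq:drift1}
\end{align}
Since $n\ge d^{\ell/2}$, there is $\ell_0$, depending only on $\kappa$, such that $d^C/n\le1/2$ in \eqref{eq:drift2} for $\ell\ge\ell_0$. Moreover $|1-\vartheta^2|\le|1-\vartheta^{2\ell_0}|+|1-\vartheta^{2\ell_0+2}|$. We may therefore choose $\ell\in\{\ell_0,\ell_0+1\}$ so that \eqref{eq:Linv} has norm at most $d^C$. From here on, $C$ absorbs $C_\ell$.

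Suppose that real functions $\phi(A,o)$ and $U(A)$ satisfy
\[
|\phi|\le1,\qquad U(A)\le\E[\phi(A,o)-\phi(A',o)\mid A],\qquad|U(A')-U(A)|\le\e\le1 .
\]
Since $(A',o)$ and $(A,o)$ have the same law, for $r\ge2$ we get
\[
\E U_+^r\le\E\big[\phi(A',o)\big(U_+(A')^{r-1}-U_+(A)^{r-1}\big)\big]\le r\e\,\E(U_++\e)^{r-2}.
\]
Hence $\|U_+\|_r\le C_r\sqrt\e$. We apply this first with
\[
\phi=|\Delta_o|^2,\qquad U=v/2-d^C(|\bar\Delta|^2+v^2+\tau+K^{-1}).
\]
We then take $\phi$ to be plus or minus a real coordinate of $\Delta_o$, and $U$ to be the same signed coordinate of $(1-L)\bar\Delta$ minus the right side of \eqref{eq:drift1}. In each case $\e=d^C/K$ is allowed, by \eqref{eq:slowvar} and $|\tau'-\tau|\le d^C/N$. Eliminating $\bar\Delta$ with \eqref{eq:Linv} and $|\bar\Delta|\le1$, we find
\begin{equation}\label{eq:selfimprove}
v\le\frac{v^2}{2v_0}+\mathcal E,\qquad v_0=d^{-C},\qquad\|\mathcal E\|_r\le C_rd^CK^{-1/2}.
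\end{equation}

\emph{Step 3: continuity in $\eta$.}
At $\eta=d^2$, the Neumann series and $\|H\|\le d$ give $v\le Cd^{-2\rho}+\tau_\rho$. Choose a constant $\rho$ for which the first term is at most $v_0/4$.

We have $\eta|\partial_\eta q_f|\le2|q_f|$, and the radial projection has derivative at most $1\wedge|q_f-q_*|^{-1}$. So $v$ is $d^C$-Lipschitz in $\log\eta$. Take a geometric grid from $d^2$ down to $\eta$, of ratio $1+d^{-C}$ except possibly in one shorter step, such that $v$ changes by at most $v_0/2$ in each step.

Suppose that $\tau_\rho\le v_0/4$ and that $\mathcal E\le v_0/4$ at all grid points. Then \eqref{eq:selfimprove} and induction give $v\le2\mathcal E$ at all grid points. By Markov's inequality and a geometric sum, the complementary event has probability at most $C_r(d^CK^{-1/2})^r$. As $v\le1$, the proposition follows. \qed

\subsection{Tails of the Green's function}

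\begin{lemma}\label{lem:tail}
Consider a resampling with $n,|X_0|\le d^4$. Let $X$ be a set of white vertices, each incident to at least $k$ of the $e_j$. Put $\theta=v+K^{-1/2}$. Then, for $1\le l\le k$,
\[
\Pp\Big(\|G'_X\|>\frac3{(k-l+1)\im x}\ \Big|\ A\Big)\le(d^C\theta)^l .
\]
\end{lemma}

\begin{proof}
Start from $S=\emptyset$, and perform the following moves for as long as one is possible.
\begin{itemize}
\item Add an index $j\notin S$ with $|\Delta_{f_j}|>\delta$ or $\beta(X_S,f_j)>\delta/n^2$.
\item Add two distinct indices $j,j'\notin S$ with $\beta(f_j,f_{j'})>\delta/n^2$.
\end{itemize}
Given the edges added earlier, a prescribed move of the first kind is possible with probability at most $d^C\theta$. For the second kind the bound is $d^C\theta^2$. Both bounds follow from Markov's inequality and \eqref{eq:beta}. A union bound over the sequences of moves gives $\Pp(|S|\ge l\mid A)\le(d^C\theta)^l$ for the final set $S$.

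For the final set, Lemma \ref{lem:decouple} applies and gives $\|G'_X\|\le3\|(W_S^*)_X\|$. If $|S|<l$, each vertex of $X$ carries at least $k-l+1$ branches, and \eqref{eq:branch} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:UI}]
Choose $C_0\ge2$ with $C_0\ge6/\im x$ for $\eta\le1$. Let $\phi:\C\to[0,1]$ be Lipschitz, equal to $0$ for $|g|\le C_0/2$ and to $1$ for $|g|\ge C_0$. Put $B(\eta)=N^{-1}\sum_i\phi(G_{ii})$, which vanishes for $\eta\ge1$.

Resample three half-edges at a uniform white vertex $i$, with $P=\emptyset$. Lemma \ref{lem:tail} with $k=l=3$, the bound \eqref{eq:slowvar} and Proposition \ref{prop:local} give
\begin{align*}
\E(KB)^r=K\,\E[\phi(G'_{ii})(KB')^{r-1}]&\le CK\,\E[\theta^3(KB+C)^{r-1}]\\
&\le C_rK^{-1/2}(\|KB\|_r+1)^{r-1}.
\end{align*}
Hence $\|KB\|_r\le C_rK^{-1/(2r)}$. By \eqref{eq:mono}, the average in the first claim is at most $C\sum_{j\ge0,\,2^j\ge L/2}2^jB(2^j\eta)$. Summing over $j$ proves that claim. On $\{|G_{ii}|\le C_0\}$ we have $|G_{ii}-m_*|\le C|\Delta_f|$ for every edge $f$ at $i$. So the second claim follows from the first and Proposition \ref{prop:local}.
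\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $P$ consist of the edges at $a$ and $b$, and resample all other half-edges at $X$. This preserves $X$ and the law of $A$. Lemma \ref{lem:tail} with $k=d-2$ and Proposition \ref{prop:local} give, for fixed $l$ and large $N$,
\[
\Pp\big(\|G_X\|>6/(d\im x)\big)\le C_l(d^CK^{-1/2})^l
\]
throughout \eqref{eq:domain}. Choose $C_1$ so that $d^CK^{-1/2}\le1/d$ for $K\ge d^{C_1}$.

For $\eta\le N^{-1/2}$ we have $d\im x\ge c\sigma/E$, by \eqref{eq:boundary} and $|\partial_zx|\le d^C$. So $\Pp(\|G_X\|>CE/\sigma)\le C_ld^{-l}$. Applying the displayed bound at $L\eta$ and using \eqref{eq:mono}, we also get
\[
\Pp(\|G_X\|>d^CL)\le C_ld^{-l}L^{-l/2}\qquad(L\ge1).
\]
This is trivial when $L\eta>d^2$. Integrating the two tail bounds with $l$ large proves the proposition.
\end{proof}

\section{The loop equations for bounded degrees}\label{sec:fixed}

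In this section the degrees are fixed and $N$ is strictly increasing. Let $E_N>0$ be the value of $\lambda$ corresponding to the energy $\zeta$ under \eqref{eq:norm}, and assume that $E_N\to E$. For large $N$, the energy $E_N$ is covered by \eqref{eq:domain}. With $m_*$ evaluated at $E_N+\ii0$, put
\[
\nu=2N\im m_*,\qquad s_N(\omega)=\frac{m_w(E_N+\omega/\nu)-\re m_*}{\im m_*}.
\]
We have $m_w(z)=\frac1{2N}\sum(\pm\lambda-z)^{-1}$, where the sum runs over both signs and the $N$ singular values $\lambda$ of $A$. So $s_N$ is particle-generated, with points $\nu(\pm\lambda-E_N)$.

\begin{prop}\label{prop:fixedloop}
The sequence $s_N$ satisfies the loop equations asymptotically.
\end{prop}

\subsection{Eigenvectors: the Gaussian wave}
Let $u$ assign a vector in $\R^k$ to each vertex. Its \emph{black star law} is the law of its values at a uniform black vertex and at the neighbours of that vertex, in uniformly random order. The \emph{white star law} and the \emph{edge law} are defined likewise. We use the subscripts $b,w,e$ for the three laws.

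\begin{lemma}\label{lem:wave}
Couple the graphs for different $N$ in any way. Almost surely the following holds for every $k$. If $u=u_N$ satisfies $|(H-E)u|^2=o(N)$, and its star laws converge weakly and in second moment, then the limit of its edge laws is Gaussian.
\end{lemma}

We use two standard facts. Let $U$ be square integrable, let $\Xi$ be an independent standard Gaussian vector in a Euclidean space, and let $Y=\sqrt t\,U+\Xi$. Tweedie's formula states that the density $f$ of $Y$ satisfies $\nabla\log f(Y)=\sqrt t\,\E[U\mid Y]-Y$. The identity of \cite{GSV} states that the mutual information satisfies
\begin{equation}\label{eq:immse}
I(U;U+\Xi)=\frac12\int_0^1\mmse(t)\,dt,\qquad\mmse(t)=\E\big|U-\E[U\mid Y]\big|^2 .
\end{equation}

\begin{proof}
\emph{Step 1: counting.}
Let $\KL$ denote relative entropy with respect to the standard Gaussian measure, and put
\[
\mathcal J=\frac1{d_b}\KL(\mu_b)+\frac1d\KL(\mu_w)-\KL(\mu_e).
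\]
For a finite partition $\mathcal P$ of $\R^k$ into boxes, let $\mathcal J_{\mathcal P}$ be the same expression for the discretized laws.

Give the vertices independent standard Gaussian labels, and match the half-edges uniformly, allowing multiple edges. The discretized star laws take given values with probability at most $N^Ce^{-Nd\mathcal J_{\mathcal P}}$. To see this, write $\mathrm{Ent}$ for Shannon entropy. There are at most $N^Ce^{M\mathrm{Ent}(\mu_b)+N\mathrm{Ent}(\mu_w)}$ ways to prescribe for each vertex its own box and the box at the other end of each of its half-edges. The matching is consistent with one prescription with probability at most $N^Ce^{-Nd\,\mathrm{Ent}(\mu_e)}$. Multiplying by the Gaussian probability of the boxes of the vertices gives the bound.

For fixed degrees, the matching is simple with probability bounded below. There are polynomially many discretized laws. By Markov's inequality and the Borel--Cantelli lemma, the following holds almost surely for all large $N$: given the graph, each value of the discretized star laws has probability at most $e^{-Nd\mathcal J_{\mathcal P}+\sqrt N}$. We require this for all $k$ and for a refining sequence of partitions which generates the Borel sets. By Lemma \ref{lem:cycles}, the graphs also converge locally to the tree almost surely. Fix a sequence of graphs with these properties.

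\emph{Step 2: smoothing.}
Let $U_b,U_w,U_e$ have the limiting laws of $u$. Fix $z=E+\ii\eta$ with $\eta>0$. Let $\Xi$ be a centered Gaussian field on the graph with $k$ independent components, each of covariance $\im G(z)$. Let $\Xi^\eta_b,\Xi^\eta_w,\Xi^\eta_e$ be the marginals of the corresponding field on the tree. By local convergence and the Gaussian Poincar\'e inequality, the star laws of $u+\Xi$ converge in probability to the laws of the independent sums $U_\bullet+\Xi_\bullet^\eta$.

For any event $\mathcal A$, we have $\Pp(u+\Xi\in\mathcal A)\log(1/\mathsf g(\mathcal A))\le\KL(u+\Xi)+\log2$, where $\mathsf g$ is the standard Gaussian measure. Take for $\mathcal A$ the event that the discretized star laws are close to their limits. Step 1 shows that the limiting laws satisfy $\mathcal J_{\mathcal P}\le\liminf\KL(u+\Xi)/(Nd)$.

Now refine $\mathcal P$. The three relative entropies converge to finite limits, since the laws have bounded densities and finite second moments. Write each relative entropy in terms of the differential entropy $h$. The second moments and the constants cancel, and we obtain
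\begin{equation}\label{eq:entropy}
\frac1{d_b}h(U_b+\Xi^\eta_b)+\frac1dh(U_w+\Xi^\eta_w)-h(U_e+\Xi^\eta_e)\ge\lim_N\frac{h(\Xi)}{Nd}.
\end{equation}

\emph{Step 3: equality holds in \eqref{eq:entropy} when $U=0$.}
Let $T$ be a star or an edge of the tree, and let $\Lambda=(G^{\mathrm{tr}}_T)^{-1}$. This matrix is the adjacency matrix of $T$ minus $z$, except that its diagonal entries are $1/x$ at black leaves and $1/y$ at white leaves. Each component of $\Xi^\eta$ on $T$ has inverse covariance
\begin{equation}\label{eq:precision}
\Lambda^*(-\im\Lambda)^{-1}\Lambda .
\end{equation}
The combination of the log-determinants of the three covariances, with the weights of \eqref{eq:entropy}, is therefore $(d_b^{-1}+d^{-1})\log\eta-2\re\Phi$, where
\[
\Phi=\frac1{d_b}\log(z+d_by)+\frac1d\log(z+dx)-\log(1-xy).
\]
On the graph, $\log\det\im G=(M+N)\log\eta-2\log|\det(H-z)|$.

By \eqref{eq:cavity}, the partial derivatives of $\Phi$ in $x$ and $y$ vanish. Its total derivative in $z$ is thus $-(q_*)_{11}/d_b-(q_*)_{22}/d$, which is the limit of $-\Tr G/(Nd)$. Comparing the behaviour at infinity, we get $\re\Phi=\lim\log|\det(H-z)|/(Nd)$. The dimensions also match, so equality holds. Consequently \eqref{eq:entropy} reads
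\begin{equation}\label{eq:info}
\frac1{d_b}I_b+\frac1dI_w\ge I_e,\qquad I_\bullet=I(U_\bullet;U_\bullet+\Xi_\bullet^\eta).
\end{equation}

\emph{Step 4: the limit $\eta\to0$.}
On the values $(u^b,u^w)$ at an edge, define the quadratic forms
\[
B_w=|u^b+xu^w|^2/\im x,\qquad B_b=|u^w+yu^b|^2/\im y .
\]
They are positive definite, also at $\eta=0$. By \eqref{eq:precision}, the inverse covariance form of $\Xi^\eta_e$ is $B_b+B_w$. On a white star with centre $0$, it is
\[
\sum_{i=1}^dB_w(u_i,u_0)+\eta^{-1}\Big|\sum_{i=1}^du_i-Eu_0\Big|^2+\eta|u_0|^2 ,
\]
and similarly on a black star.

The vector $U_w$ lies in the subspace $\mathcal H_w=\{\sum_{i\ge1}u_i=Eu_0\}$. The component of the noise orthogonal to $\mathcal H_w$ for this form is independent of the rest, and so does not affect $I_w$. Mutual information is continuous in a nondegenerate noise covariance, by monotonicity and \eqref{eq:immse}. Hence \eqref{eq:info} persists at $\eta=0$. There the noise $\Xi_w$ is standard Gaussian on $\mathcal H_w$ for the form $\sum_iB_w(u_i,u_0)$, and similarly for $\Xi_b$. These are the limits in law of $\Xi_w^\eta$ and $\Xi_b^\eta$, so both have edge marginal $\Xi_e$.

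Put $Y_\bullet=\sqrt t\,U_\bullet+\Xi_\bullet$. The estimation error on a star is a sum over its edges, and observing the whole star is at least as good as observing one edge. Thus
\[
\frac1d\mmse_w(t)\le\E B_w\big(U_e-\E[U_e\mid Y_e]\big),\qquad
\frac1{d_b}\mmse_b(t)\le\E B_b\big(U_e-\E[U_e\mid Y_e]\big).
\]
The right sides add up to $\mmse_e(t)$. By \eqref{eq:immse} and \eqref{eq:info}, both inequalities are equalities for some $t>0$. Since $B_w$ is positive definite, on the white star we get $\E[(U_i,U_0)\mid Y_w]=\E[(U_i,U_0)\mid Y_i,Y_0]$ for each $i$.

\emph{Step 5: the equality case.}
Put $Y_i^\circ=Y_i-(E/d)Y_0$, and define $U_i^\circ$ and $\Xi_i^\circ$ likewise. Each of these families sums to zero. Let $\phi(y_0,y^\circ)$ and $\chi(y_0,y^\circ)$ be the conditional means of $U_0$ and $U_1^\circ$ given $(Y_0,Y_1^\circ)=(y_0,y^\circ)$. These functions are smooth. By Step 4,
\[
\phi(y_0,y^\circ_1)=\phi(y_0,y^\circ_2)\quad\text{and}\quad\sum_i\chi(y_0,y^\circ_i)=0\qquad\text{whenever }\sum_iy_i^\circ=0 .
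\]
As $d\ge3$, it follows that $\phi$ depends only on $y_0$ and that $\chi$ is linear in $y^\circ$. The noises $\Xi_0$ and $\Xi_1^\circ$ are uncorrelated by exchangeability. Tweedie's formula now shows that the density of $(Y_0,Y_1^\circ)$ factorizes and that $Y_1^\circ$ is Gaussian.

On an edge we therefore have $Y^b=(E/d)Y^w+Y^\circ$, where $Y^\circ$ is a nondegenerate Gaussian vector independent of $Y^w$. Exchangeability on the black star gives $\E[Y^w\mid Y^b]=(E/d_b)Y^b$. By Tweedie's formula, the logarithmic gradient of the density of $Y^b$ is affine, so $Y^b$ is Gaussian. Since $E\ne0$, dividing characteristic functions shows that $Y^w$ is Gaussian. Hence so are $Y_e$ and $U_e$.
\end{proof}

\subsection{The microscopic limit}
Let $(a,i)$ and $(b,i')$ be independent uniform edges. Let $\mathsf V$ be the matrix with columns $(\be_a-\be_b)/\sqrt2$ and $(\be_i-\be_{i'})/\sqrt2$. With $q_*$ evaluated at $E_N+\ii0$, put
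\[
Q_N(\omega)=(\im q_*)^{-1/2}\big(\mathsf V^\top G(E_N+\omega/\nu)\mathsf V-\re q_*\big)(\im q_*)^{-1/2}.
\]

\begin{lemma}\label{lem:limit}
The sequence $(s_N,Q_N)$ is tight. Every subsequential limit $(s,Q)$ has infinitely many points $\xi_j$ and can be represented as
\begin{equation}\label{eq:series}
Q(\omega)=s(\omega)I+\sum_j\frac{g_jg_j^\top-I}{\xi_j-\omega}.
\end{equation}
Here, given $s$, the $g_j$ are independent standard Gaussian vectors in $\R^2$, and the series converges in $L^2$.
\end{lemma}

\begin{proof}
Propositions \ref{prop:local} and \ref{prop:UI} and the bound \eqref{eq:beta} show that
\begin{equation}\label{eq:infinity}
s_N(\ii T)\to\ii,\qquad Q_N(\ii T)\to\ii I
\end{equation}
in probability, as $N\to\infty$ and then $T\to\infty$. Both functions have nonnegative imaginary part in the upper half-plane, so this gives tightness. It also shows that a limit $s$ has no linear term and has infinitely many points.

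List the eigenvalues of $H$ as $E_N+\xi_j/\nu$ in order of increasing $|\xi_j|$, with orthonormal eigenvectors $\psi_j$. Each $\xi_j$ is tight. Fix $k$, and let $u=\sqrt\nu(\psi_1,\dots,\psi_k)$. At a white vertex $t$,
\[
N\psi_j(t)^2\le C(1+\xi_j^2)\im G_{tt}(E_N+\ii/N).
\]
The value at a black vertex is controlled by the values at its neighbours, since $E>0$. By Proposition \ref{prop:UI}, the star laws of $u$ are therefore tight as random elements of the quadratic Wasserstein space. By Skorokhod's representation and Lemma \ref{lem:wave}, every limit of the edge laws is almost surely Gaussian.

The edge law of $u$ is centered, because the $\psi_j$ are orthogonal to the constants on each side. Orthogonality, the eigenvalue equation and \eqref{eq:boundary} show that its $k$ components are uncorrelated, each with covariance $\im q_*+o(1)$. Put $g_j=\sqrt\nu(\im q_*)^{-1/2}\mathsf V^\top\psi_j$. The conditional law of $(g_1,\dots,g_k)$ given the graph thus converges in probability to the standard Gaussian law. In a joint subsequential limit, the $g_j$ are independent standard Gaussian vectors, independent of $s$ and of the $\xi_j$.

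At finite $N$,
\[
Q_N(\omega)-Q_N(\ii L)=\sum_jg_jg_j^\top\Big(\frac1{\xi_j-\omega}-\frac1{\xi_j-\ii L}\Big).
\]
For large $T$, the terms with $|\xi_j|>T$ contribute at most $C_{\omega,L}\Tr\im Q_N(\ii T)/T$. By \eqref{eq:infinity}, the identity passes to the limit. Subtract the corresponding identity for $s$, and let $L\to\infty$. Then $Q(\ii L)-s(\ii L)I\to0$ in probability, and the series in \eqref{eq:series} at $\ii L$ has conditional variance at most $C\im s(\ii L)/L$. This proves \eqref{eq:series}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixedloop}}
The moment bounds follow from Proposition \ref{prop:UI}. Let $(s,Q)$ be a subsequential limit.

Replace the edges $(a,i),(b,i')$ by $(a,i'),(b,i)$ if these are not yet edges, which is the case with probability $1-O(1/N)$. This is a measure-preserving involution on graphs with two marked edges. So the functions $(\wt s_N,\wt Q_N)$ of the switched graph and the switched edges have the same law as $(s_N,Q_N)$.

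The new adjacency matrix is $H-\mathsf VJ^{-1}\mathsf V^\top$, where $J=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The new version of $\mathsf V$ is $\wt{\mathsf V}=\mathsf V\Sigma$, where $\Sigma=\operatorname{diag}(1,-1)$. With $q=\mathsf V^\top G\mathsf V$,
\begin{gather*}
\wt{\mathsf V}^\top\wt G\wt{\mathsf V}=\Sigma(q^{-1}-J^{-1})^{-1}\Sigma=\Sigma\big(J(J-q)^{-1}J-J\big)\Sigma,\\
\Tr\wt G-\Tr G=-\partial_z\log\det(J-q).
\end{gather*}
The first map fixes $q=q_*$. Let $\Theta$ be the limit of the real symmetric matrices $(\im q_*)^{-1/2}(J-\re q_*)(\im q_*)^{-1/2}$, and put $S=(\Theta-Q)^{-1}$. The inverse exists because $\im Q$ is definite. From here on in this section, a prime denotes the derivative in $\omega$. In the limit we obtain three facts.
\begin{itemize}
\item The pair $(\wt s,\wt Q)$ has the law of $(s,Q)$.
\item We have $\wt s=s+\Tr(SQ')$.
\item The matrix $S$ is a deterministic affine function of $\wt Q$ with real coefficients, which takes the value $(\Theta-\ii)^{-1}$ at $\wt Q=\ii I$.
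\end{itemize}
By \eqref{eq:series}, $\E[\wt Q\mid\wt s]=\wt sI$. Hence
\begin{equation}\label{eq:condS}
\E[S(\omega)\mid\wt s]=(\Theta+\wt s(\omega))(\Theta^2+1)^{-1}.
\end{equation}

We now condition on $s$ instead. Put $\mathcal D_{\alpha\beta}=\sum_j(\xi_j-\omega_1)^{-1}g_{j\alpha}\,\partial/\partial g_{j\beta}$. Gaussian integration by parts in \eqref{eq:series} gives
\[
\E[(Q_{\alpha\beta}(\omega_1)-s(\omega_1)\delta_{\alpha\beta})\Phi\mid s]=\E[\mathcal D_{\alpha\beta}\Phi\mid s].
\]
We take $\Phi=S_{\alpha\beta}(\omega_1)F$, with $F$ and $F_l$ formed from $\wt s$. This is legitimate for the following reason. We have $\|S\|\le\|(\im Q)^{-1}\|$, and $\pm\im Q$ dominates a positive multiple of $\sum_{j\le k}g_jg_j^\top$ for every $k$. So $S$ has conditional moments of all orders, as do $Q$, its derivatives, and $\sum_j|g_j|^2/(1+\xi_j^2)$.

We have
\[
\mathcal D_{\alpha\beta}Q(\omega)=\be_\beta\be_\alpha^\top Q[\omega_1,\omega]+Q[\omega_1,\omega]\be_\alpha\be_\beta^\top .
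\]
A variation $\delta Q$ induces $\delta S=S\,\delta Q\,S$ and $\delta\wt s=\partial_\omega\Tr(S\,\delta Q)$. With omitted arguments equal to $\omega_1$, it follows that
\begin{align*}
\sum_{\alpha,\beta}\mathcal D_{\alpha\beta}S_{\alpha\beta}&=\Tr(SQ'S)+\Tr(SQ')\Tr S=\Tr S'+(\wt s-s)\Tr S,\\
\sum_{\alpha,\beta}S_{\alpha\beta}\mathcal D_{\alpha\beta}\wt s(\omega_l)&=2\partial_{\omega_l}\Tr\big(S\,Q[\omega_1,\omega_l]\,S(\omega_l)\big)=2\partial_{\omega_l}\Tr S[\omega_1,\omega_l].
\end{align*}
Sum the integration by parts over $\alpha,\beta$, and use $QS=\Theta S-I$. The terms containing $s$ cancel, and we get
\[
\E\Big[\Tr\big(I+(\wt s-\Theta)S+S'\big)F+2\sum_{l=2}^n\partial_{\omega_l}\Tr S[\omega_1,\omega_l]\,F_l\ \Big|\ s\Big]=0 .
\]
The integrand is affine in $\wt Q$ and its derivatives, and polynomial in $\wt s$. It is therefore integrable, and its expectation vanishes. We compute this expectation by conditioning on $\wt s$. By \eqref{eq:condS}, it equals $\Tr[(\Theta^2+1)^{-1}]>0$ times the left side of \eqref{eq:loop} for $\wt s$. Since $\wt s$ has the law of $s$, the proof is complete. \qed

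\section{The loop equations for growing degrees}\label{sec:growing}

In this section $d\to\infty$, and we put $D=d\wedge N$. We assume that $\log d/\log N$ and $\log d_b/\log D$ converge in $[0,\infty]$. We call the sequence \emph{slow} if the first limit is zero, and \emph{fast} otherwise.

Let $\Pi$ be the orthogonal projection of $\R^N$ onto $\one^\perp$, and put
\begin{gather*}
c_0=\frac{d(N-d_b)}{N-1},\qquad\sigma_0=(1-p)\sqrt{d(d_b-1)},\qquad\gamma=\frac{d_b-2}{\sqrt{d(d_b-1)}}\in[0,1],\\
Y=\frac{(A^\top A-c_0)\Pi}{\sigma_0},\qquad R(z)=(Y-z)^{-1}\Pi,\qquad m=\frac1N\Tr R .
\end{gather*}
By \eqref{eq:norm}, the eigenvalues of $Y$ on $\one^\perp$ are $\gamma+\sqrt{1-1/d}\,\zeta_j$. Accordingly we now set $E=\gamma+\sqrt{1-1/d}\,\zeta$, so that $1+\gamma E\ge1-\zeta^2/4\ge c$. Let $m_\circ$ be the root of $(1+\gamma E)m^2+(E+\gamma)m+1$ in the upper half-plane. Then
\begin{equation}\label{eq:mcirc}
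\im m_\circ=\frac{\sqrt{4-(E-\gamma)^2}}{2(1+\gamma E)} .
\end{equation}
Put $\nu=N\im m_\circ$ and $s_N(\omega)=(m(E+\omega/\nu)-\re m_\circ)/\im m_\circ$. This function is particle-generated.

\begin{prop}\label{prop:growingloop}
The sequence $s_N$ satisfies the loop equations asymptotically.
\end{prop}

\subsection{Exact switching identities}
For black vertices $a,b$ and white vertices $i,k$, put
\[
\chi=A_{ak}A_{bi}(1-A_{ai})(1-A_{bk}),\qquad n_{ik}=d-(A^\top A)_{ik}.
\]
If $\chi=1$, let $A'$ be obtained by replacing the edges $ak,bi$ by $ai,bk$, and write $\nabla f=f(A')-f(A)$. This switching preserves $n_{ik}$. We read $\chi/n_{ik}$ as zero when $\chi=0$. Then $\sum_b\chi/n_{ik}=A_{ak}(1-A_{ai})$.

We use two laws for $(A,a,k,b,i)$. Under $\Pp^\circ$, the graph is uniform, and $(a,k),(b,i)$ are independent uniform edges. The law $\Pp^*$ has weights proportional to $\chi/n_{ik}$, so that
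\begin{equation}\label{eq:density}
\frac{d\Pp^*}{d\Pp^\circ}=\frac{d\,(1-A_{ai})(1-A_{bk})}{(1-p)\,n_{ik}} .
\end{equation}
Under both laws, $A$ together with any one of the four vertices is uniform. The law $\Pp^*$ is invariant under $(A,a,k,b,i)\mapsto(A',b,k,a,i)$.

Let $\br_a$ be the $a$-th row of $A$ divided by $\sqrt{d_b}$, and put
\[
w=\frac{\sqrt{d_b}\,\br_a-\be_k}{\sqrt{d_b-1}},\qquad\wt w=\frac{\sqrt{d_b}\,\br_b-\be_i}{\sqrt{d_b-1}},\qquad u=w-\wt w,\qquad v=\be_i-\be_k .
\]
Then
\begin{equation}\label{eq:increment}
\nabla Y=\frac{uv^\top+vu^\top}{(1-p)\sqrt d},\qquad\nabla\br_a=\frac v{\sqrt{d_b}} .
\end{equation}

\begin{lemma}
For fixed $a,i$ and any function $f$ of $A$,
\begin{equation}\label{eq:ibp}
\E[(A_{ai}-p)f]=\frac1N\sum_{k,b}\E\Big[\frac{\chi}{n_{ik}}\nabla f\Big].
\end{equation}
If $\Phi_a(A)$ and $\Phi_i(A)$ are vectors orthogonal to $\one$, then
\begin{align}
\E^\circ\langle\br_a,\Phi_a\rangle&=(1-p)\sqrt{d_b}\ \E^*\langle\be_i,\nabla\Phi_a\rangle,\label{eq:ibprow}\\
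(1-N^{-1})\,\E^\circ\langle Y\be_i,\Phi_i\rangle&=\sqrt d\ \E^*\langle w,\nabla\Phi_i\rangle .\label{eq:ibpcol}
\end{align}
\end{lemma}

\begin{proof}
The switching is a bijection onto the matrices with the opposite pattern, and it preserves $n_{ik}$. Hence $\sum_b\E[\chi f(A')/n_{ik}]=\E[A_{ai}(1-A_{ak})f]$. It follows that $\sum_b\E[\chi\nabla f/n_{ik}]=\E[(A_{ai}-A_{ak})f]$. Averaging over $k$ gives \eqref{eq:ibp}. Taking $f=\langle\be_i,\Phi_a\rangle$, summing over $i$ and averaging over $a$ gives \eqref{eq:ibprow}.

The symmetry of $\Pp^*$ interchanges $w$ and $\wt w$, so $\E^*\langle w,\nabla\Phi_i\rangle=\E^*\langle\wt w-w,\Phi_i\rangle$. For fixed $A$ and $i$, modulo multiples of $\one$,
\[
\sqrt{d_b-1}\sum_{k,a,b}\frac\chi{n_{ik}}(\wt w-w)=\sum_k(A^\top A-n_{ik})(\be_i-\be_k)\equiv(N-1)\sigma_0Y\be_i .
\]
Dividing by $\sum_{k,a,b}\chi/n_{ik}=Nd(1-p)$ gives \eqref{eq:ibpcol}.
\end{proof}

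For fixed $A$, let $\E_{ak}$ denote the average over a uniform edge $(a,k)$. Expanding the definition of $w$ gives $\Pi\E_{ak}w=0$ and
\begin{equation}\label{eq:edgeavg}
\begin{aligned}
\Pi\,\E_{ak}[ww^\top]\,\Pi&=\frac{(d_b-2)A^\top A+d}{Nd(d_b-1)}\Pi=\frac{1-p}N\big(1+O(N^{-1})+\gamma Y\big)\Pi,\\
\Pi\,\E_{ak}[w\be_k^\top]\,\Pi&=\frac{A^\top A-d}{Nd\sqrt{d_b-1}}\Pi=\frac1N\big(O(D^{-1/2})Y+O(D^{-1/2})\big)\Pi .
\end{aligned}
\end{equation}
Here the $O(\cdot)$ terms are deterministic scalars.

\subsection{Stochastic inequalities and decoupling}
We write $Z\prec\Lambda$, or $Z=O_\prec(\Lambda)$, if $\|Z\|_r\le C_{r,\e}D^\e\Lambda$ for all $r$ and all $\e>0$. An event is \emph{negligible} if its probability is $O(D^{-L})$ for every $L$. If $Z\prec\Lambda$, then $|Z|\le D^\e\Lambda$ outside a negligible event. All integrands below are $O_\prec(D^C)$. We may therefore ignore negligible events and use such bounds inside expectations.

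Put $h_a=\langle\br_a,R\br_a\rangle$. Let $\eta_1=1$ in the fast case and $\eta_1=d^{C_1+1}/N$ in the slow case. In both cases $\log(N\eta_1)=O(\log D)$. For $N^{-1}\le\eta\le\eta_1$ and $1\le\Lambda\le D$, we consider the hypothesis
\[
\mathcal H(\eta,\Lambda):\qquad\im R_{ii}+\im h_a\prec\Lambda\quad\text{at }E+\ii\eta',\text{ uniformly in }\eta'\in[\eta,\eta_1].
\]
We again put $K=N\eta$. An \emph{observable} is a polynomial, of bounded degree and with bounded coefficients, in boundedly many factors
\begin{equation}\label{eq:factors}
m(z),\qquad\langle\mathbf x,R(z)\mathbf y\rangle,\qquad\eta\langle\mathbf x,R(z)^2\mathbf y\rangle,\qquad\mathbf x,\mathbf y\in\{\be_i,\be_k,\br_a,\br_b\}.
\end{equation}
Here $(z-E)/\eta$ ranges over a fixed compact subset of $\C\setminus\R$. The vectors $w,\wt w,u,v$ are bounded linear combinations of the four vectors in \eqref{eq:factors}.

\begin{lemma}\label{lem:factors}
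The hypothesis $\mathcal H(\eta_1,1)$ holds. Under $\mathcal H(\eta,\Lambda)$, the factors \eqref{eq:factors} are $O_\prec(\Lambda)$ for $\Pp^\circ$ and for $\Pp^*$. In the fast case, the same is true for vectors attached to any random vertices, provided that the law of $A$ together with each single vertex is dominated by a constant times the uniform law.
\end{lemma}

\begin{proof}
We first show that $\langle\mathbf x,R(E+\ii\eta_1)\mathbf y\rangle\prec1$. In the fast case this follows from $\|R\|\le1$.

In the slow case, define $z_1$ in the first quadrant by $z_1^2=c_0+\sigma_0(E+\ii\eta_1)$. Proposition \ref{prop:slow} applies at $z_1$. The four vectors are unit vectors supported on the set $X$ of that proposition. The white block of $G(z_1)$ is $z_1(A^\top A-z_1^2)^{-1}$, so $R_X=\sigma_0G_X(z_1)/z_1+O(d^C/N)$. This gives the bound under $\Pp^\circ$. The density \eqref{eq:density} is always at most $2d$. It equals $(1-p)^{-1}$ unless $i$ and $k$ have a common neighbour, which is a negligible event. So the bound also holds under $\Pp^*$.

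Finally, $|\langle\mathbf x,R(z)R(z')\mathbf y\rangle|\le\|R(z)\mathbf x\|\|R(z')\mathbf y\|$. At $E+\ii\eta'$ the Ward identity gives $\|R\mathbf x\|^2\prec\Lambda/\eta'$. Integrating $\partial_zR=R^2$ from $\eta_1$ down to $\eta$ costs a factor $O(\log D)$. The other values of $z$ follow from the resolvent identity.
\end{proof}

By the symmetry of $\Pp^*$, these bounds also hold for $R(A')$. The resolvent identity and \eqref{eq:increment} then show that replacing $R(A)$ by $R(A')$ changes each factor by $O_\prec(\Lambda^2d^{-1/2})$. The remainder after the term of first order in $\nabla Y$ is $O_\prec(\Lambda^3d^{-1})$.

Let $P$ be an observable which involves no vector other than $\be_i$, or no vector other than $\br_a$. Put $D_P=D$ in the first case and $D_P=d_b\le D$ in the second. Fix an integer $r\ge1$, and put $\mathcal F=P^{r-1}\bar P^r$. An error is \emph{$\e$-admissible} if it is $O_\prec(\e(\|P\|_{2r}+\e)^{2r-2})$. Below, the exponent in $\Lambda^C$ never depends on $r$.

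\begin{lemma}\label{lem:indep}
Assume $\mathcal H(\eta,\Lambda)$, and let $\mathcal O$ be an observable. Then $\E^*[\mathcal O\mathcal F]-\E^\circ[\mathcal O\mathcal F]$ is $\e$-admissible for $\e=\Lambda^CD_P^{-1/2}$.
\end{lemma}

\begin{proof}
We use $|\mathcal O\mathcal F|\le O_\prec(\Lambda^C)|P|^{2r-2}$ and $|\nabla\mathcal F|\le C_r|\nabla P|(|P|+|\nabla P|)^{2r-2}$. In the slow case, $p$ is smaller than every power of $1/D$, and the claim follows from the description of \eqref{eq:density} in the previous proof.

Consider the fast case. By Lemma \ref{lem:codegree}, $n_{ik}/(d(1-p))=1+O_\prec(D^{-1/2})$ uniformly in $i\ne k$. Inserting this factor under $\E^*$ shows that, up to an admissible error,
\[
\E^*[\mathcal O\mathcal F]=(1-p)^{-2}\,\E^\circ[(1-A_{ai})(1-A_{bk})\mathcal O\mathcal F].
\]
It suffices to show that $\E^\circ[(A_{ai}-p)\phi\,\mathcal O\mathcal F]$ is admissible for $\phi\in\{1,1-A_{bk}\}$. The same argument applies with the two edges interchanged.

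Given $A$ and either edge, the event that $a=b$ or $i=k$ has probability at most $2/N$. We may discard it. For the remaining indices, apply \eqref{eq:ibp} to $f=A_{ak}A_{bi}\phi\,\mathcal O\mathcal F$, and call the new summation indices $k_1,b_1$. For fixed $A$, the weights in \eqref{eq:ibp} add up to at most $p$.

The terms with $k_1=k$ have total weight at most $1/N$. The terms with $b_1=b$ have total weight at most $4p/d$, outside the negligible event that $n_{ik_1}<d/4$ for some $k_1\ne i$. In both cases $f(A')=0$, so these terms are admissible.

In the other terms the switching leaves $A_{ak}A_{bi}\phi$ unchanged. After summing over all indices, we integrate against a restriction of $p(1-p)$ times the following law: $(A,a,k_1,b_1,i)$ is distributed as $\Pp^*$, and $k,b$ are uniform neighbours of $a,i$ respectively. On $\{k_1\ne k,\ b_1\ne b\}$, Lemma \ref{lem:factors} applies to both $A$ and $A'$. By \eqref{eq:increment}, we have $\nabla\mathcal O\prec\Lambda^Cd_b^{-1/2}$ and $\nabla P\prec\Lambda^CD_P^{-1/2}$. Since $p\,d_b^{-1/2}\le N^{-1/2}$, these terms are admissible too.
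\end{proof}

\subsection{Bounds on the microscopic scale}

\begin{prop}\label{prop:micro}
The hypothesis $\mathcal H(N^{-1},1)$ holds.
\end{prop}

\begin{proof}
Assume $\mathcal H(\eta,\Lambda)$, and let $z=E+\ii\eta$. Define
\[
P_1=1+\big(z+\gamma+(1+\gamma z)m\big)R_{ii},\qquad P_2=(1+\gamma m)h_a-(1-p)m .
\]
We first show that, for $P\in\{P_1,P_2\}$,
\begin{equation}\label{eq:Psmall}
P\prec\e^{1/2},\qquad\e=\Lambda^C(K^{-1/2}+D_P^{-1/2}).
\end{equation}
It is enough to prove that $\|P\|_{2r}^{2r}=\E^\circ[P\mathcal F]$ is $\e$-admissible for every $r$.

By \eqref{eq:edgeavg}, the identity $YR=\Pi+zR$ and the Ward identity,
\begin{equation}\label{eq:cross}
\E_{ak}|\langle\mathbf x,R\mathbf y\rangle|^2\prec\Lambda/K,\qquad\mathbf x\in\{w,\be_k,\br_a\},\quad\mathbf y\in\{\wt w,\be_i,\br_b\}.
\end{equation}
The same holds for the average over $(b,i)$. We call such a factor a \emph{cross factor}. The function $\mathcal F$ depends on only one of the two edges, so we can average over the other. Hence a monomial containing a cross factor gives an admissible contribution under $\E^\circ$.

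For $P_1$, apply \eqref{eq:ibpcol} with $\Phi_i=R\be_i\mathcal F$. Up to an admissible error,
\[
\E^\circ[(1+zR_{ii})\mathcal F]=\sqrt d\,\E^*[\langle w,(\nabla R)\be_i\rangle\mathcal F(A')]+\sqrt d\,\E^*[\langle w,R\be_i\rangle\nabla\mathcal F].
\]
We have $\sqrt d\,\nabla P_1\prec\Lambda^C$. Under $\Pp^*$, the conditional density of $(a,k)$ given $(A,i)$ is at most $2$ with respect to a uniform edge. So the second term is admissible by \eqref{eq:cross}. In the first term, replace $\mathcal F(A')$ by $\mathcal F(A)$, expand $\nabla R$ to first order, and apply Lemma \ref{lem:indep}. After dropping the monomials with a cross factor, we are left with
\[
-\frac1{1-p}\E^\circ\big[\big(\langle w,Rw\rangle R_{ii}+\langle w,R\be_k\rangle\langle\wt w,R\be_i\rangle\big)\mathcal F\big].
\]
Average over $(a,k)$ using \eqref{eq:edgeavg}. The result is $-\E^\circ[(m+\gamma(1+zm))R_{ii}\mathcal F]$, up to an admissible error. This proves \eqref{eq:Psmall} for $P_1$.

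For $P_2$, apply \eqref{eq:ibprow} with $\Phi_a=R\br_a\mathcal F$. The left side is $\E^\circ[h_a\mathcal F]$. We have $\sqrt{d_b}\,\nabla P_2\prec\Lambda^C$. So the term with $\nabla\mathcal F$ is again admissible, by averaging the cross factor $\langle\be_i,R\br_a\rangle$ over $i$. From \eqref{eq:increment} and $\sqrt{d_b/d}=\gamma+O(1/d_b)$,
\[
(1-p)\sqrt{d_b}\,\nabla\langle\be_i,R\br_a\rangle=(1-p)\langle\be_i,Rv\rangle-\gamma\langle\be_i,R(uv^\top+vu^\top)R\br_a\rangle+O_\prec(\Lambda^Cd_b^{-1/2}).
\]
Apply Lemma \ref{lem:indep} and drop the cross factors. Within the same error, $w$ and $\br_a$ may be interchanged. We are left with
\[
\E^\circ\big[\big((1-p)R_{ii}-\gamma R_{ii}h_a-\gamma\langle\be_i,R\wt w\rangle\langle\be_k,R\br_a\rangle\big)\mathcal F\big].
\]
Averaging over $(b,i)$ gives $\E^\circ[((1-p)m-\gamma mh_a)\mathcal F]$, up to an admissible error. This proves \eqref{eq:Psmall} for $P_2$.

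Fix a small $\e_0>0$. Suppose that $K\ge D^{\e_0}$ and $\Lambda=D^{\e_1}$, where $\e_1>0$ is small depending on $\e_0$ and on $\lim\log d_b/\log D$. By \eqref{eq:Psmall}, outside a negligible event both $P_1$ and its average over $i$ are $o(1)$. Thus
\[
(1+\gamma z)m^2+(z+\gamma)m+1=(1+zm)(1+\gamma m)+m^2=o(1).
\]
Since $|1+\gamma z|\ge c$, we get $c\le|m|\le C$. It follows that $|z+\gamma+(1+\gamma z)m|\ge c$ and $|1+\gamma m|\ge c$. The first of these bounds gives $R_{ii}\prec1$.

If $\lim\log d_b/\log D>0$, then $P_2=o(1)$ as well, and the second bound gives $h_a\prec1$. Otherwise $d_b\prec1$, and the Cauchy--Schwarz inequality gives $\im h_a\le\sum_iA_{ai}\im R_{ii}\prec1$.

The functions $\eta\im R_{ii}$ and $\eta\im h_a$ increase with $\eta$. So $\mathcal H(\eta,1)$ implies $\mathcal H(\eta D^{-\e_1},D^{\e_1})$. By what we have just shown, this improves to $\mathcal H(\eta D^{-\e_1},1)$, as long as the scale stays above $D^{\e_0}/N$. Starting from $\eta_1$, we reach that scale in a bounded number of steps. Monotonicity then gives $\mathcal H(N^{-1},D^{\e_0})$, and $\e_0$ was arbitrary.
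\end{proof}

\subsection{Proof of Proposition \ref{prop:growingloop}}
By Proposition \ref{prop:micro}, we may take $\eta=1/N$ and $\Lambda=1$. Put $z_l=E+\omega_l/\nu$ and $R_l=R(z_l)$, and form $F$ and $F_l$ from $s_N$. Apply \eqref{eq:ibpcol} with $\Phi_i=R_1\be_iF$. Expand to first order in $\nabla Y$, and use Lemma \ref{lem:indep} with $P=1$. This gives
\[
\E[(1+z_1m(z_1))F]+\frac1{1-p}\E^\circ\mathcal T(u,v)=o(1),
\]
where
\[
\mathcal T(u,v)=\langle w,R_1(uv^\top+vu^\top)R_1\be_i\rangle F+\frac2\nu\langle w,R_1\be_i\rangle\sum_{l=2}^n\langle u,R_l^2v\rangle F_l .
\]

We expand this bilinear form using $u=w-\wt w$ and $v=\be_i-\be_k$. The term $\mathcal T(\wt w,\be_i)$ depends on $(a,k)$ only linearly through $w$, so its mean vanishes. The term $\mathcal T(w,\be_k)$ depends on $(b,i)$ only linearly through $\be_i$, so its mean vanishes too. The term $\mathcal T(\wt w,\be_k)$ is bilinear in $(w,\be_k)$. Its average over $(a,k)$ is $O_\prec(D^{-1/2})$, by \eqref{eq:edgeavg} and the bounds $\|R_l\mathbf x\|^2\prec N$ and $\|R_l\|\le CN$.

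For the remaining term, \eqref{eq:edgeavg} and $YR_1=\Pi+z_1R_1$ give, with $m=m(z_1)$,
\begin{align*}
\frac{\E^\circ[\mathcal T(w,\be_i)\mid A]}{1-p}={}&\big((1+\gamma E)m^2+\gamma m\big)F\\
&+\frac{1+\gamma E}{N^2}\Big(F\Tr R_1^2+\frac2\nu\sum_{l=2}^nF_l\Tr R_1R_l^2\Big)+O_\prec(N^{-1}).
\end{align*}
Now $\Tr R_1^2=\nu^2s_N'(\omega_1)$ and $\Tr R_1R_l^2=\nu^3\partial_{\omega_l}s_N[\omega_1,\omega_l]$. Moreover,
\[
(1+\gamma E)m^2+(E+\gamma)m+1=(1+\gamma E)(\im m_\circ)^2\big(s_N(\omega_1)^2+1\big).
\]
Dividing by $(1+\gamma E)(\im m_\circ)^2\ge c$, we find that the left side of \eqref{eq:loop} for $s_N$ is $o(1)$.

Take $\omega_1=\ii$ and $F=s_N(\ii)^{r-2}s_N(-\ii)^r$ with $r\ge2$. At the points $\pm\ii$, both $|s_N'|$ and $|\partial_{\omega_l}s_N[\omega_1,\omega_l]|$ are at most $|s_N(\ii)|$. Hence
\[
\E|s_N(\ii)|^{2r}\le C_r\big(1+\E|s_N(\ii)|^{2r-1}\big),
\]
so all moments are bounded. By uniform integrability, every subsequential limit satisfies \eqref{eq:loop}. \qed

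\section{Proof of Theorem \ref{thm:main}}

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that $N$ is strictly increasing and that $\zeta$ converges. We may also assume that either both degrees are constant, or $d\to\infty$ and the limits required in Section \ref{sec:growing} exist.

By Proposition \ref{prop:fixedloop} in the first case and Proposition \ref{prop:growingloop} in the second, the sequence $s_N$ is tight. Each of its limits is particle-generated, has all moments, and satisfies \eqref{eq:loop}. By Theorem \ref{thm:BH}, the points $\xi_j$ of $s_N$ converge in distribution to $\mathrm{Sine}_1$.

We compare these points with the $\hat\zeta_j$. For constant degrees, $\xi_j=\nu(\lambda_j-E_N)$, while
\[
\hat\zeta_j=\frac{\pi N\varrho(\zeta)(\lambda_j+E_N)}{(1-p)\sigma}(\lambda_j-E_N).
\]
By \eqref{eq:boundary}, $\hat\zeta_j=(1+o(1))\xi_j$ uniformly on bounded sets. The points of $s_N$ coming from the negative eigenvalues and from the trivial singular value leave every bounded set. For $d\to\infty$, we have $\sigma\to\infty$ and $(d+d_b-2+\sigma\zeta)/d=1+\gamma E+o(1)$. So $\pi\varrho(\zeta)/\im m_\circ\to1$ by \eqref{eq:mcirc}, and again $\hat\zeta_j=(1+o(1))\xi_j$. This proves convergence in distribution.

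The sum in \eqref{eq:corr} is a vaguely continuous function of the point configuration. By \eqref{eq:count} it is at most $C_\varphi|s_N(\ii)|^n$ in absolute value, so it is uniformly integrable. Its expectation therefore converges, which proves \eqref{eq:corr}. \qed

\section{Appendix}

\subsection{Moment estimates for short cycles and codegrees}

\begin{lemma}\label{lem:cycles}
For all integers $\rho,r\ge1$, we have $\|\tau_\rho\|_r\le Cr^2d^{2\rho+4}/N$.
\end{lemma}

\begin{proof}
Put $k=rd^{\rho+2}$. We may assume $N\ge Ck^2$. Condition on at most $k$ edges, and fix a free white half-edge $e$ and a free black half-edge. In a configuration which matches these two, we can exchange the partner of $e$ with that of at least $Nd-k-2d^2\ge Nd/2$ other white half-edges, keeping the graph simple and the given edges intact. The original configuration can be recovered from the result. So the two half-edges are matched with conditional probability at most $2/(Nd)$.

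Now expose, one edge at a time, the balls around $r$ independent uniform black vertices. At most $k$ edges are exposed. Each new root or partner falls on a vertex already seen with conditional probability at most $Ck/N$. If none of the $r$ balls is a tree, this happens in each of the $r$ explorations. Hence $\E\tau_\rho^r\le(Ck^2/N)^r$.
\end{proof}

\begin{lemma}\label{lem:codegree}
For distinct white vertices $i,l$ and every $r$, we have $\|n_{il}-d(1-p)\|_r\le C_r(\sqrt d+d/N)$.
\end{lemma}

\begin{proof}
Put $Z=d(1-p)-n_{il}=\sum_a(A_{ai}-p)A_{al}$. Apply \eqref{eq:ibp} to $f=A_{al}Z^{2r-1}$ and sum over $a$. If $k\ne l$, the switching preserves $A_{al}$ and changes $Z$ by at most one. These terms, with $A_{al}=1$, have total weight at most $dp$. If $k=l$, then $\nabla f=-Z^{2r-1}$, and the total weight is at most $d/N$. Therefore
\[
\E Z^{2r}\le C_rd\,\E(|Z|+1)^{2r-2}+\frac dN\,\E|Z|^{2r-1},
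\]
and H\"older's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} \'A. Backhausz and B. Szegedy, \emph{On the almost eigenvectors of random regular graphs}, Ann. Probab. 47 (2019).

\bibitem{BHKY} R. Bauerschmidt, J. Huang, A. Knowles and H.-T. Yau, \emph{Bulk eigenvalue statistics for random regular graphs}, Ann. Probab. 45 (2017).

\bibitem{BHKY2} R. Bauerschmidt, J. Huang, A. Knowles and H.-T. Yau, \emph{Edge rigidity and universality of random regular graphs of intermediate degree}, Geom. Funct. Anal. 30 (2020).

\bibitem{BHY} R. Bauerschmidt, J. Huang and H.-T. Yau, \emph{Local Kesten--McKay law for random regular graphs}, Comm. Math. Phys. 369 (2019).

\bibitem{BKY} R. Bauerschmidt, A. Knowles and H.-T. Yau, \emph{Local semicircle law for random regular graphs}, Comm. Pure Appl. Math. 70 (2017).

\bibitem{BH} P. Bourgade and J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.

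\bibitem{Ch} S. Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields 138 (2007).

\bibitem{CGJ} N. Cook, L. Goldstein and T. Johnson, \emph{Size biased couplings and the spectral gap for random regular graphs}, Ann. Probab. 46 (2018).

\bibitem{DM} A. Dembo and T. McKenzie, \emph{The Gaussian wave for graphs of finite cone type}, arXiv:2603.04386.

\bibitem{DJ} I. Dumitriu and T. Johnson, \emph{The Mar\v{c}enko--Pastur law for sparse random bipartite biregular graphs}, arXiv:1304.4907.

\bibitem{DZ} I. Dumitriu and Y. Zhu, \emph{Global eigenvalue fluctuations of random biregular bipartite graphs}, arXiv:2008.11760.

\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, \emph{Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem}, Comm. Math. Phys. 269 (2007).

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory 51 (2005).

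\bibitem{He} Y. He, \emph{Spectral gap and edge universality of dense random regular graphs}, Comm. Math. Phys. 405 (2024).

\bibitem{HHW} Y. He, J. Huang and X. Wang, \emph{Bulk universality of random regular graphs}, arXiv:2610.08127.

\bibitem{HY} J. Huang and H.-T. Yau, \emph{Spectrum of random $d$-regular graphs up to the edge}, Comm. Pure Appl. Math. 77 (2024).

\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, \emph{Fixed energy universality of Dyson Brownian motion}, arXiv:1609.09011.

\bibitem{OAI} OpenAI, \emph{GOE bulk universality for fixed-degree random regular graphs}, preprint, github.com/openai/math (2026).

\bibitem{PY} N. S. Pillai and J. Yin, \emph{Universality of covariance matrices}, arXiv:1110.2501.

\bibitem{Y1} K. Yang, \emph{Local Marchenko--Pastur law for random bipartite graphs}, arXiv:1704.08672.

\bibitem{Y2} K. Yang, \emph{Bulk eigenvalue correlation statistics of random biregular bipartite graphs}, arXiv:1705.00083.

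\bibitem{Y3} K. Yang, \emph{Local correlation and gap statistics under Dyson Brownian motion for covariance matrices}, arXiv:1705.00126.

\end{thebibliography}

\end{document}
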